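# ON THE SIZE OF THE PENALTY PARAMETERS IN AUGMENTED LAGRANGIAN METHODS WITH GENERAL LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods with one penalty parameter per constraint are studied. A multiplicative rule is introduced that raises the parameters of violated constraints and lowers those that create curvature. The size of the penalty vector is measured by a prescribed monotone norm, such as the largest eigenvalue of the penalty Hessian when linear equalities are penalized. Suppose that the problem is feasible, the data are continuous, the lower-level set is compact and the subproblems are solved globally. With a damped multiplier step, the size then never exceeds the larger of its initial bound and $1+\varepsilon$ times the least size with which any method with the same multiplier safeguards could converge. No deterministic method with nondecreasing parameters, informed only by its subproblem solutions, achieves a factor independent of the number of constraints. A related bound is proved for convex problems with exact subproblems and a prescribed linear rate. For smooth problems, convergent iterates and sufficiently accurate stationary points of the subproblems, the damped method has bounded parameters under the Mangasarian-Fromovitz condition and second-order sufficiency at one multiplier within the safeguards. For the usual updating rule this statement, a form of a conjecture of Andreani, Birgin, Martínez and Schuverdt, is shown to be false.

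**Key words:** Nonlinear programming, Augmented Lagrangian methods, penalty parameters, conditioning, constraint qualifications.

## 1. Introduction

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ c(x)\in K,\quad x\in\Omega, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$, $K=K_1\times\dots\times K_m$, and each $K_i$ is $\{0\}$ or $(-\infty,0]$. An Augmented Lagrangian method [11, 17, 18] penalizes the upper-level constraints $c(x)\in K$ and leaves $\Omega$ to a specialized solver. The lower-level set may be a box, a set defined by smooth constraints, or a finite set.

Large penalty parameters make the subproblems hard, so much of the theory is about keeping them bounded. Andreani, Birgin, Martínez and Schuverdt [1] studied this question for general lower-level constraints, assuming linear independence of the active gradients, a second-order condition and upper-level strict complementarity. They conjectured that the Mangasarian-Fromovitz condition (MFCQ) could replace linear independence. They also asked whether their result on several penalty parameters without strict complementarity [2] extends from boxes to general lower-level constraints. Later work, with a single parameter, covers unique multipliers [3], and multiplier estimates close to a multiplier that satisfies second-order sufficiency [8, 10] or a noncriticality condition [13].

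A bound is useful only if it is small. We therefore ask a stronger question:

*Can a method, in a single run, keep its penalty parameters about as small as the best ones that could be chosen with full knowledge of the problem?*

We measure size by a monotone norm $\kappa$ chosen by the user, and study one algorithm with two variants. Variant A damps the multiplier step and Variant B does not. Each bound on the size below applies when it exceeds the initial bound $\Gamma_0$, which may be arbitrarily small.

1. **Nonconvex problems.** Let (1.1) be feasible, with continuous data and compact $\Omega$, and let the subproblems be solved globally. There is a threshold $\kappa_*$ below which no method with the given safeguards can drive its residuals to zero. Variant A stays below $(1+\varepsilon)\kappa_*$ at every iteration (Theorem 5.4). No constraint qualification or smoothness is needed.2. **Limits of the usual rules.** In the same setting, a single parameter can lose a factor $m$, whatever fixed scaling of the constraints is used. Deterministic methods with nondecreasing parameters, informed only by their subproblem solutions, can lose $\frac14\log_2m$ (Examples 1 and 2).
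3. **Convex and convexifiable problems.** Consider a convex problem, exact subproblems and inactive safeguards. If some fixed penalty vector gives the classical method a linear rate $\tau$, then Variant B eventually contracts its residuals at rate $\tau$, with a size larger by at most $(1+\varepsilon)/(\tau(1-\tau))$ (Theorem 5.5). For linear equalities whose penalty can convexify $f$ on a convex $\Omega$, Variant A obeys a bound with factor $1+\varepsilon$ using only stationary points (Theorem 5.6).
4. **The two questions of [1].** Assume smooth data, iterates that converge to a feasible point and the tolerances of Section 5.3. Variant A has bounded parameters under MFCQ and second-order sufficiency at *one* multiplier within the safeguards (Theorem 5.7). The algorithm of [1] need not have them (Example 3). If the multiplier estimates are bounded, have noncritical limit points and are eventually unaffected by the safeguards, then the rule of [2] has bounded parameters for general lower-level constraints (Theorem 5.8).

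Several ingredients come from elsewhere. Exact Augmented Lagrangians go back to Rockafellar [18], and the necessity of exactness for bounded parameters is treated in general by Dolgopolik [6]. Multiplier steps shorter than the penalty parameter appear in [20], and a single parameter that may decrease appears in [4]. Our potential function is a diagonal form of the trace and determinant function of Byrd and Nocedal [5]. Learning a preconditioner from failed steps is an idea used in [7, 15]. When curvature bounds are known beforehand, a diagonal metric can be selected by semidefinite programming [9].

The exact pairs of multipliers and penalty vectors form a convex set, so under global subproblem solution one could also search for them by cutting planes in $2m$ variables. The rule given here stores $O(m)$ numbers, fits in the usual outer iteration and can be used with local solvers.

Sections 2 and 3 describe the method. Section 4 treats global convergence and Section 5 contains the main results. Section 6 gives the counterexamples, and Section 7 states the limitations and some open questions.

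**Notation.** Products, quotients and squares of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|u\|_\rho^2=\langle\rho,u^2\rangle$ for $\rho\in\mathbb R^m_+$. The $i$-th component of $v$ is $[v]_i$ or $v_i$. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $\nabla c$ for the transposed Jacobian and $N_K$ for the normal cone.

## 2. Overview of the method

For $\lambda\in\mathbb R^m$ and $\rho\in\mathbb R^m_{++}$, the Powell-Hestenes-Rockafellar function is

$$L(x,\lambda,\rho)=f(x)+\min\left\{\langle\lambda,u\rangle+\tfrac12\|u\|_\rho^2 \;\middle|\; c(x)-u\in K\right\}. \tag{2.1}$$

We call the minimizing $u$ the *residual*. It is given by $u_i=c_i(x)$ for equalities and $u_i=\max\{c_i(x),-\lambda_i/\rho_i\}$ for inequalities. This is the measure of infeasibility and non-complementarity used in [1]. It satisfies

$$\lambda+\rho u\in N_K(c(x)-u). \tag{2.2}$$

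At a feasible point, $L(x,\lambda,\rho)\le f(x)$. We write

$$P=\{(x,u)\mid x\in\Omega,\ c(x)-u\in K\}.$$

To measure penalty vectors, fix $\beta\in\mathbb R^m_{++}$. At iteration $k$ the user supplies a compact set $B_k\subset\mathbb R^m_+$ that contains $\beta_1e_1,\dots,\beta_me_m$. Define

$$\kappa_k(\rho)=\max_{b\in B_k}\langle b,\rho\rangle,\qquad \kappa(\rho)=\sup_k\kappa_k(\rho).$$

Throughout, we assume that there is $R\ge1$ with $b\le R\beta$ for all $b\in B_k$ and all $k$. The algorithm does not use $R$.

The main example consists of the vectors $\beta_ie_i$ and $(\nabla c(x_{k-1})^Td)^2$ with $\|d\|=1$. It gives

$$\kappa_k(\rho)=\max\left\{\|\nabla c(x_{k-1})\operatorname{Diag}(\rho)\nabla c(x_{k-1})^T\|,\ \max_i\beta_i\rho_i\right\}.$$

Here $R$ exists if the gradients stay bounded. If $c(x)=Ax-h$ and $\beta_i>0$ is the squared norm of row $i$, then $R=1$ and $\kappa_k(\rho)=\|A^T\operatorname{Diag}(\rho)A\|$ for all $k$. One may also restrict $d$ to directions along $\Omega$, or take $\kappa_k(\rho)=\sum_i\beta_i\rho_i$.

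The method maintains a bound $\Gamma$ on the size. A vector $b$ with $\langle b,\rho\rangle>\Gamma$ shows that some parameters are too large. Insufficient progress shows that some are too small. Neither event says which ones, so each parameter is changed according to its share in the offending sum. The bound $\Gamma$ grows only when the accumulated changes show that it is too restrictive.

## 3. Description of the algorithm

**Algorithm 3.1.**

Let $x_0\in\mathbb R^n$, $\omega\in(0,1]$ and $\Gamma_0>0$. Let $Y=[\lambda_{\min},\lambda_{\max}]$ be a compact box, with $[\lambda_{\min}]_i=0$ for inequalities, and let $\bar\lambda_1\in Y$. In Variant A choose $\theta\in(0,1/3)$. In Variant B set $\theta=1$ and choose $\tau\in(0,1)$.

For $a\in\mathbb R^m_+\setminus\{0\}$, an *adjustment* along $a$ is the following operation. Compute $\pi=a\rho/\langle a,\rho\rangle$ and set

$$\rho\leftarrow\rho(\mathbf 1+\omega\pi)\ \text{ (upward)}\qquad\text{or}\qquad\rho\leftarrow\rho/(\mathbf 1+\omega\pi)\ \text{ (downward)}.$$

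Increase the counter $t$ by one. If now

$$Q+\frac{\omega^2t}{4}>m,\qquad\text{where }Q=\sum_{i=1}^m\log\frac{\beta_i\rho_i}{\Gamma}, \tag{3.1}$$

start a new *phase* by setting $\Gamma\leftarrow(1+\omega)\Gamma$, $\rho\leftarrow\Gamma/\beta$ and $t\leftarrow0$.

**Step 1.** *Initialization.* Set $k\leftarrow1$. Start the first phase with $\Gamma\leftarrow\Gamma_0$, $\rho\leftarrow\Gamma/\beta$ and $t\leftarrow0$.

**Step 2.** *Control the size.* While there is $b\in B_k$ with $\langle b,\rho\rangle>\Gamma$, adjust downward along such a $b$. Then set $\rho_k=\rho$ and $\Gamma_k=\Gamma$.

**Step 3.** *Solve the subproblem.* Compute an approximate solution $x_k$ of the minimization of $L(\cdot,\bar\lambda_k,\rho_k)$ on $\Omega$. Let $u_k$ be its residual.

**Step 4.** *Update the multipliers.* Set $\lambda_k=\bar\lambda_k+\rho_ku_k$. Let $\bar\lambda_{k+1}$ be the projection of $\bar\lambda_k+\theta\rho_ku_k$ on $Y$.

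**Step 5.** *Test progress.*

- *Variant A.* Let $a_k$ be the sum of $u_j^2$ over the subproblems solved since the last adjustment, or since the start if there has been none. The test fails if
$$\theta^2\langle a_k,\rho_k\rangle>\|\lambda_{\max}-\lambda_{\min}\|^2_{1/\rho_k}.$$
- *Variant B.* The test fails if $k\ge2$ and $\|u_k\|_{\rho_k}>\tau\|u_{k-1}\|_{\rho_k}$. In that case let $a_k=u_k^2+\tau^2u_{k-1}^2$.

If the test fails, adjust upward along $a_k$. Set $k\leftarrow k+1$ and return to Step 2.

Each theorem specifies the accuracy required at Step 3, and we assume that it can be attained. Define

$$T=1+\frac{8m}{\omega^2}\log\frac{16mR}{\omega^2}.$$

**Lemma 3.1.** *A phase contains at most $T$ adjustments, Step 2 terminates, and*

$$\kappa_k(\rho_k)\le\Gamma_k,\qquad \frac{\Gamma_k}{1+RT}\le\beta_i[\rho_k]_i\le\Gamma_k. \tag{3.2}$$

*If the total number of adjustments is finite, then $\sum_k\|u_k\|^2<\infty$. Otherwise every component of $\rho_k$ tends to infinity.*

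*Proof.* A downward adjustment increases $\Gamma/(\beta_i\rho_i)$ by $\omega\Gamma b_i/(\beta_i\langle b,\rho\rangle)\le R$. An upward adjustment does not increase it. After $t\ge1$ adjustments of a phase we thus have

$$\Gamma/(\beta_i\rho_i)\le1+Rt\le2Rt.$$

Put $N=4m/\omega^2$. If the phase continues, then (3.1) fails. Using $\log z\le z-1$ with $z=t/(2N)$, we get

$$t\le N(1+\log(2Rt))\le N\log(4RN)+t/2.$$

Hence $t\le T-1$.

By concavity of the logarithm and $\sum_i\pi_i=1$,

$$\frac{\omega}{1+\omega}\le\log(1+\omega)\le\sum_i\log(1+\omega\pi_i)\le\omega. \tag{3.3}$$

So a downward adjustment decreases $Q+\omega^2t/4$ and cannot end a phase. It follows that Step 2 terminates. Its exit condition and the first paragraph give (3.2).

After a last adjustment, $\rho_k$ is constant and every test is passed. In both variants this gives $\sum_k\|u_k\|^2<\infty$. Infinitely many adjustments require infinitely many phases, so that $\Gamma_k\to\infty$ and (3.2) applies. □

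## 4. Global convergence

Lowering the parameters preserves the global convergence properties established in [1], except that the measure of infeasibility acquires positive weights.

For the first result, let $\Omega=\{x\mid g(x)\in K'\}$, where $K'$ has the same form as $K$. An approximate stationary point of the subproblem is a point $x_k$ for which there exist $\nu_k$, $\delta_k$ and $v_k$ with

$$\begin{gathered}\nabla f(x_k)+\nabla c(x_k)\lambda_k+\nabla g(x_k)\nu_k=\delta_k,\\ g(x_k)-v_k\in K',\qquad \nu_k\in N_{K'}(g(x_k)-v_k).\end{gathered} \tag{4.1}$$

We use the following fact, established in the proof of [1, Theorem 4.2]. Suppose that a sequence converges to a feasible point of a smooth problem and that the gradients of the Lagrangian tend to zero along it. Suppose that the inequality multipliers are nonnegative, and vanish for constraints that are inactive at the limit. If the limit satisfies the Constant Positive Linear Dependence condition (CPLD), then it is a KKT point.

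**Theorem 4.1.** *Let $f,c,g$ be continuously differentiable, and let (4.1) hold with $\delta_k\to0$ and $v_k\to0$. Let $x_*$ be a limit point of $\{x_k\}$. Then $x_*\in\Omega$, and:*

*(i) If $x_*$ is infeasible and satisfies CPLD for $\Omega$, then for some $w\in\mathbb R^m_{++}$ it is a KKT point of*

$$\text{Minimize }\ \phi(x)=\tfrac12\sum_iw_i\operatorname{dist}(c_i(x),K_i)^2\ \text{ subject to } x\in\Omega.$$

*(ii) If $x_*$ is feasible and satisfies CPLD for (1.1), then it is a KKT point of (1.1).*

*Proof.* Work along a subsequence that converges to $x_*$. By (4.1), $x_*\in\Omega$, and the components of $\nu_k$ for inactive constraints eventually vanish.

If $x_*$ is infeasible, then $u_k$ does not tend to zero, so $\Gamma_k\to\infty$. By (3.2) we may assume that $\rho_k/\Gamma_k\to w>0$. Since $\bar\lambda_k$ is bounded, $\nabla c(x_k)\lambda_k/\Gamma_k\to\nabla\phi(x_*)$. Dividing the equation in (4.1) by $\Gamma_k$ and applying the quoted fact proves (i).

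Let $x_*$ be feasible and $c_i(x_*)<0$. If $u_k\to0$, then $[\lambda_k]_i=0$ eventually, by (2.2). Otherwise $[\rho_k]_i\to\infty$, and again

$$[\lambda_k]_i=\max\{0,[\bar\lambda_k]_i+[\rho_k]_ic_i(x_k)\}=0$$

eventually. The quoted fact gives (ii). □

**Assumption 1.** *Problem (1.1) is feasible, $\Omega$ is compact, and $f$ and $c$ are continuous on $\Omega$. The optimal value is denoted by $f_*$.*

**Theorem 4.2.** *Let Assumption 1 hold. Suppose that, for all $k$, $x_k\in\Omega$ and $L(x_k,\bar\lambda_k,\rho_k)\le f_*+\frac16\|u_k\|_{\rho_k}^2$. Then $u_k\to0$ and every limit point is a global minimizer of (1.1).*

*Proof.* We have

$$f(x_k)+\langle\bar\lambda_k,u_k\rangle+\tfrac13\|u_k\|^2_{\rho_k}\le f_*.$$

As $f$ is bounded below on $\Omega$ and $\bar\lambda_k$ is bounded, $u_k\to0$ in both cases of Lemma 3.1. Limit points are therefore feasible, and the same inequality gives $\limsup f(x_k)\le f_*$. □

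## 5. Size of the penalty parameters

We say that $r\in\mathbb R^m_+$ *covers* a failed test at iteration $k$ if

$$\langle a_k,\rho_k\rangle\le\langle a_k,r\rangle.$$

The next lemma shows that the algorithm competes with every vector that covers its failed tests. The subsections then show that good penalty vectors, suitably scaled, have this property.

**Lemma 5.1.** *If $r$ covers every failed test, then for all $k$*

$$\Gamma_k\le\bar\Gamma:=\max\{\Gamma_0,(1+\omega)^5\kappa(r)\},$$

*and there are at most $T(1+\log_{1+\omega}(\bar\Gamma/\Gamma_0))$ adjustments. If $r$ covers all but finitely many failed tests, the number of adjustments is finite.*

*Proof.* Consider a phase with $\Gamma\ge(1+\omega)^4\kappa(r)$ in which $r$ covers every failed test. We claim that it never ends. Put $\hat r=(1+\omega)^2r$ and

$$\Psi=\sum_i\frac{\hat r_i}{\rho_i}+Q.$$

At the start of the phase, $\Psi=\sum_i\beta_i\hat r_i/\Gamma\le m$, because $\beta_ir_i\le\kappa(r)$.

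By (3.3), an upward adjustment along $a$ changes $\Psi$ by at most

$$-\sum_i\frac{\hat r_i}{\rho_i}\,\frac{\omega\pi_i}{1+\omega\pi_i}+\omega\ \le\ -\frac{\omega}{1+\omega}\,\frac{\langle a,\hat r\rangle}{\langle a,\rho\rangle}+\omega\ \le\ -\omega^2.$$

In a downward adjustment along $b$ we have $\langle b,\rho\rangle>\Gamma\ge(1+\omega)^2\langle b,\hat r\rangle$. The change of $\Psi$ is at most

$$\omega\frac{\langle b,\hat r\rangle}{\langle b,\rho\rangle}-\frac{\omega}{1+\omega}\ \le\ -\frac{\omega^2}{(1+\omega)^2}\ \le\ -\frac{\omega^2}4.$$

Thus $Q\le\Psi\le m-\omega^2t/4$ after $t$ adjustments, and (3.1) never holds. This proves the claim.

Each new phase multiplies $\Gamma$ by $1+\omega$ and contains at most $T$ adjustments, which gives the first assertion. For the second, observe that $\kappa(r)\le R\langle\beta,r\rangle<\infty$. If there were infinitely many phases, the claim would apply to a sufficiently late one, a contradiction. □

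**Lemma 5.2.** *Consider Variant A. Suppose that $\lambda_*\in Y$, $r\in\mathbb R^m_+$ and $\sigma\ge1/2$ satisfy*

$$\langle\bar\lambda_k-\lambda_*,u_k\rangle\le\sigma\left(\|u_k\|_r^2-(1-\theta)\|u_k\|^2_{\rho_k}\right) \tag{5.1}$$

*for all $k$. Then $r/(1-3\theta)$ covers every failed test. If (5.1) holds for large $k$, this vector covers all but finitely many.*

*Proof.* Let the test fail at iteration $k$, and let (5.1) hold for every index $j$ in the sum $a=a_k$. All these indices use the same vector $\rho$. Projection on a box acts componentwise, so

$$\|\bar\lambda_{j+1}-\lambda_*\|^2_{1/\rho}\le\|\bar\lambda_j-\lambda_*\|^2_{1/\rho}+2\theta\langle\bar\lambda_j-\lambda_*,u_j\rangle+\theta^2\|u_j\|^2_\rho.$$

Sum over $j$. Since the test failed, the initial squared distance is less than $\theta^2\langle a,\rho\rangle$. Hence

$$0<2\theta^2\langle a,\rho\rangle+2\theta\sigma\big(\langle a,r\rangle-(1-\theta)\langle a,\rho\rangle\big).$$

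Dividing by $2\theta\sigma$ and using $\theta/\sigma\le2\theta$, we obtain $(1-3\theta)\langle a,\rho\rangle<\langle a,r\rangle$.

Different failed tests use disjoint sets of indices, which gives the last assertion. □

### 5.1. Global solution of the subproblems

In this subsection $B_k$ does not depend on $k$, so $\kappa_k=\kappa$.

**Definition.** *A pair $(\lambda_*,r)\in Y\times\mathbb R^m_+$ is exact if*

$$f(x)+\langle\lambda_*,u\rangle+\tfrac12\|u\|_r^2\ge f_*\quad\text{for all }(x,u)\in P. \tag{5.2}$$

*Let $\kappa_*$ be the infimum of $\kappa(r)$ over all exact pairs, with $\kappa_*=\infty$ if there are none.*

The following lower bound applies to every method, however it chooses multipliers and penalty parameters. The argument is the standard one (compare [6]).

**Proposition 5.3.** *Let Assumption 1 hold. Let $\bar\lambda_k\in Y$, $\rho_k>0$ and $x_k\in\Omega$ be arbitrary sequences whose residuals $u_k$ tend to zero, and suppose that*

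$$L(x_k,\bar\lambda_k,\rho_k)-\min_\Omega L(\cdot,\bar\lambda_k,\rho_k)\to0.$$

*Then $\liminf\kappa(\rho_k)\ge\kappa_*$.*

*Proof.* Suppose that the lower limit is finite. Since $\kappa(\rho)\ge\beta_i\rho_i$, it is attained along a subsequence with $(\bar\lambda_k,\rho_k,x_k)\to(\lambda_*,r,x_*)$. The point $x_*$ is feasible, and

$$L(x_k,\bar\lambda_k,\rho_k)\to f(x_*)\ge f_*.$$

For every $(x,u)\in P$,

$$f(x)+\langle\bar\lambda_k,u\rangle+\tfrac12\|u\|^2_{\rho_k}\ge L(x_k,\bar\lambda_k,\rho_k)-o(1).$$

Taking limits shows that $(\lambda_*,r)$ is exact. □

**Theorem 5.4.** *Let Assumption 1 hold and let $B_k$ be independent of $k$. Apply Variant A with $x_k\in\Omega$ and*

$$L(x_k,\bar\lambda_k,\rho_k)\le\min_\Omega L(\cdot,\bar\lambda_k,\rho_k)+\tfrac\theta2\|u_k\|^2_{\rho_k}. \tag{5.3}$$

*Then every limit point is a global minimizer, and*

$$\kappa_*\le\liminf_k\kappa(\rho_k)\le\sup_k\kappa(\rho_k)\le\bar\Gamma:=\max\left\{\Gamma_0,\ \frac{(1+\omega)^5}{1-3\theta}\,\kappa_*\right\}. \tag{5.4}$$

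*In particular, the penalty parameters are bounded if and only if an exact pair exists. In that case there are at most $T(1+\log_{1+\omega}(\bar\Gamma/\Gamma_0))$ adjustments, and $\sum_k\|u_k\|^2<\infty$.*

*Proof.* The minimum in (5.3) is at most $f_*$. Hence Theorem 4.2 applies, and

$$f(x_k)+\langle\bar\lambda_k,u_k\rangle+\tfrac{1-\theta}{2}\|u_k\|^2_{\rho_k}\le f_*.$$

Let $(\lambda_*,r)$ be exact. Subtracting (5.2) at $(x_k,u_k)$ gives (5.1) with $\sigma=1/2$. Apply Lemmas 5.2 and 5.1 and take the infimum over exact pairs. This gives the upper bound and the count of adjustments. Lemma 3.1 then gives the summability.

If there are infinitely many adjustments, then $\kappa(\rho_k)\to\infty$ and the lower bound is trivial. Otherwise the tolerance in (5.3) tends to zero and Proposition 5.3 applies. □

**Remark.** The factor in (5.4) is at most $1+\varepsilon$ when $\omega$ and $\theta$ are small multiples of $\varepsilon$. It does not depend on $m$, $n$, $\Omega$ or $\kappa$. The algorithm knows neither $f_*$ nor $\kappa_*$.

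### 5.2. Convex and convexifiable problems

In a convex problem that has a multiplier in $Y$, arbitrarily small parameters are exact. The reason for increasing them is speed, so the comparison must involve the rate.

**Assumption 2.** *The set $\Omega$ and the function $f$ are convex. Each $c_i$ is affine for equalities and convex for inequalities. The dual function*

$$D(\lambda)=\inf\{f(x)+\langle\lambda,u\rangle\mid(x,u)\in P\}$$

*has a finite maximum, attained on a set $\Lambda$.*

**Theorem 5.5.** *Let Assumption 2 hold. Apply Variant B with exact minimization, and suppose that the projection in Step 4 is never active or is omitted. Let $r\in\mathbb R^m_{++}$ and $q\in[0,1)$ have the following property: whenever $D(\lambda)\ge D(\lambda_1)$, the function $L(\cdot,\lambda,r)$ has a minimizer on $\Omega$ whose residual $u$ satisfies*

$$\operatorname{dist}_{1/r}(\lambda+ru,\Lambda)\le q\operatorname{dist}_{1/r}(\lambda,\Lambda). \tag{5.5}$$

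*Then, for all $k$,*

$$\kappa_k(\rho_k)\le\max\left\{\Gamma_0,\ \frac{(1+\omega)^5}{\tau(1-q)}\,\kappa(r)\right\}.$$

*For large $k$, the vector $\rho_k$ equals a constant $\rho$ and $\|u_k\|_\rho\le\tau\|u_{k-1}\|_\rho$.*

*Proof.* The set $P$ is convex. A minimizer $(x,u)$ of $f(x)+\langle\lambda,u\rangle+\frac12\|u\|_\rho^2$ on $P$ therefore also attains the infimum that defines $D(\lambda+\rho u)$. So $u$ is a supergradient of the concave function $D$ at $\lambda+\rho u$, as in [19].

In particular, $u_k$ is a supergradient at $\lambda_k$. For $k\ge2$ we have $\lambda_k-\lambda_{k-1}=\rho_ku_k$, which gives $D(\lambda_{k-1})\le D(\lambda_k)$.

Let $u$ be the residual in (5.5) for $\lambda=\lambda_{k-1}$. Monotonicity of supergradients gives $\langle ru,u-u_{k-1}\rangle\le0$, whence $\|u\|_r\le\|u_{k-1}\|_r$. By (5.5) and the triangle inequality,

$$(1-q)\operatorname{dist}_{1/r}(\lambda_{k-1},\Lambda)\le\|ru\|_{1/r}\le\|u_{k-1}\|_r.$$

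Every $\lambda_*\in\Lambda$ satisfies $\langle\lambda_*-\lambda_k,u_k\rangle\ge0$. Choosing the one nearest to $\lambda_{k-1}$ in the norm $\|\cdot\|_{1/r}$, we find

$$\|u_k\|^2_{\rho_k}=\langle\lambda_k-\lambda_{k-1},u_k\rangle\le\langle\lambda_*-\lambda_{k-1},u_k\rangle\le\frac{\|u_{k-1}\|_r\|u_k\|_r}{1-q}.$$

If the test fails, then

$$\langle a_k,\rho_k\rangle<2\|u_k\|^2_{\rho_k}\le\frac{\|u_k\|_r^2+\tau^2\|u_{k-1}\|_r^2}{\tau(1-q)}.$$

Thus $r/(\tau(1-q))$ covers every failed test, and Lemma 5.1 applies. □

In the next result the subproblems may be nonconvex, and any of their stationary points may be used.

**Theorem 5.6.** *Let $\Omega$ be closed and convex, $f$ continuously differentiable, $c$ affine and $K=\{0\}$. Suppose that $f+\frac12\|c\|_r^2$ is convex on $\Omega$ for some $r\in\mathbb R^m_+$. Suppose that a feasible $x_*$ and some $\lambda_*\in Y$ satisfy*

$$0\in\nabla f(x_*)+\nabla c\,\lambda_*+N_\Omega(x_*).$$

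*Apply Variant A with each $x_k\in\Omega$ an exact stationary point of its subproblem. Then every limit point is a global minimizer and, for all $k$,*

$$\kappa_k(\rho_k)\le\max\left\{\Gamma_0,\ \frac{(1+\omega)^5}{1-3\theta}\,\kappa(r)\right\}.$$

*Proof.* Put $F=f+\frac12\|c\|_r^2$. The monotone operator $\nabla F+N_\Omega$ contains $-\nabla c\,(\lambda_k-ru_k)$ at $x_k$ and $-\nabla c\,\lambda_*$ at $x_*$. Since $\nabla c^T(x_k-x_*)=u_k$, it follows that

$$\langle\lambda_k-ru_k-\lambda_*,u_k\rangle\le0.$$

This implies (5.1) with $\sigma=1$. Lemmas 5.2 and 5.1 give the bound and show that there are finitely many adjustments.

Hence $u_k\to0$ and $\lambda_k$ is bounded. Every limit point is then a KKT point of the convex problem obtained by replacing $f$ with $F$, and so it is a global minimizer. □

### 5.3. General smooth constraints

We return to $\Omega=\{x\mid g(x)\in K'\}$ and to approximate stationary points. Write

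$$G=(c,g),\qquad y_k=(\lambda_k,\nu_k),\qquad U_k=(u_k,v_k),\qquad s_k=G(x_k)-U_k.$$

By (2.2) and (4.1), $y_k$ is normal to $K\times K'$ at $s_k$.

**Assumption 3.** *The sequence $\{x_k\}$ converges to a feasible point $x_*$, near which $f$ and $G$ are twice continuously differentiable.*

**Assumption 4.** *Condition (4.1) holds with $\|\delta_k\|=O(\|u_k\|)$ and $\|v_k\|=O(\|u_k\|^2)$.*

**Assumption 5.** *The sequence $\{y_k\}$ is bounded.*

The requirement on $v_k$ is stricter than the one in [1]. It holds when the subproblem solver maintains lower-level feasibility and complementarity.

Lemma 3.1 and the feasibility of $x_*$ imply that $u_k\to0$. Hence $y_k$ eventually vanishes on the constraints that are inactive at $x_*$, and its limit points belong to the set $\mathcal M$ of Lagrange multipliers at $x_*$.

Assumption 5 follows from Assumptions 3 and 4 when MFCQ holds. Indeed, along a subsequence with $\|y_k\|\to\infty$, any limit of $y_k/\|y_k\|$ would violate MFCQ.

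Put $J=\nabla G(x_*)^T$ and $d_k=x_k-x_*$. For $y_*\in\mathcal M$, let $\mathcal C$ be the cone of vectors that are tangent to $K\times K'$ at $G(x_*)$ and orthogonal to $y_*$. Let $H$ be the Hessian of $f+\langle y_*,G\rangle$ at $x_*$. *Second-order sufficiency* at $y_*$ means that $\langle d,Hd\rangle>0$ whenever $d\ne0$ and $Jd\in\mathcal C$.

**Theorem 5.7.** *Let Assumptions 3–5 hold for Variant A. Suppose that second-order sufficiency holds at some $y_*=(\lambda_*,\nu_*)\in\mathcal M$ with $\lambda_*\in Y$. Then $\rho_k$ is eventually constant.*

The estimates $y_k$ are not required to approach $y_*$.

*Proof.* We bound $\langle y_k-y_*,U_k\rangle$ from above for large $k$. Inactive constraints do not contribute, so we omit them from $G$, $y_k$, $s_k$ and $U_k$. Then $G(x_*)=0$. Dropping the index $k$, put

$$w=y-y_*,\qquad \zeta=-\langle y_*,s\rangle\ge0.$$

The vector $w$ is bounded, $\zeta\to0$ and $\|U\|=O(\|u\|)$.

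Taylor's formula gives $2G(x)=Jd+\nabla G(x)^Td+o(\|d\|^2)$. By (4.1), $\nabla G(x)w=\delta-Hd+o(\|d\|)$. Since $\langle y,s\rangle=0$, we obtain

$$2\langle w,U\rangle=\langle w,Jd\rangle-\langle d,Hd\rangle-2\zeta+\langle\delta,d\rangle+o(\|d\|^2). \tag{5.6}$$

Let $I$ be the support of $y$. For large $k$, only supports that occur infinitely often remain. For each of these, the polyhedron

$$\mathcal M_I=\{z\in\mathcal M\mid z_i=0\text{ for }i\notin I\}$$

contains a limit point of $\{y_k\}$. The vector $y$ satisfies its sign and support conditions. It violates the remaining condition, $\nabla f(x_*)+J^Tz=0$, by $O(\|d\|+\|u\|)$.

By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. So there is $\hat y\in\mathcal M_I$ with $\|y-\hat y\|=O(\|d\|+\|u\|)$. We have $J^T\hat y=J^Ty_*$ and $Jd=U+s+O(\|d\|^2)$, and $s$ vanishes on $I$. Therefore

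$$\langle w,Jd\rangle=\langle y-\hat y,Jd\rangle=O(\|d\|\|u\|+\|u\|^2)+o(\|d\|^2). \tag{5.7}$$

By second-order sufficiency and compactness of the unit sphere, there are $\alpha,C_0>0$ with

$$\langle d,Hd\rangle\ge\alpha\|d\|^2-C_0\operatorname{dist}(Jd,\mathcal C)^2.$$

Setting to zero the components of $s$ at which $y_*$ is positive produces a point of $\mathcal C$ at distance $O(\zeta)$ from $s$. Hence

$$\operatorname{dist}(Jd,\mathcal C)=O(\zeta+\|u\|+\|d\|^2).$$

Together with (5.6) and (5.7), this yields

$$2\langle w,U\rangle\le-\alpha\|d\|^2-2\zeta+O(\zeta^2+\|d\|\|u\|+\|u\|^2)+o(\|d\|^2)\le C_1\|u\|^2$$

for a constant $C_1$ and large $k$.

The lower-level part of $\langle w,U\rangle$ is $O(\|u\|^2)$ by Assumption 4. Thus, for a constant $C>0$ and large $k$,

$$\langle\bar\lambda_k-\lambda_*,u_k\rangle+\|u_k\|^2_{\rho_k}=\langle\lambda_k-\lambda_*,u_k\rangle\le C\|u_k\|^2.$$

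This implies (5.1) with $r=C\mathbf 1$ and $\sigma=1$. Lemmas 5.2 and 5.1 complete the proof. □

We now consider the full multiplier step. Besides Variant B, we treat the rule of [2]. In that rule $\theta=1$, $\rho_1>0$ is arbitrary, and Steps 2 and 5 are replaced, for some $\gamma>1$ and $\tau\in(0,1)$, by

$$[\rho_{k+1}]_i=\begin{cases}[\rho_k]_i&\text{if }|[u_k]_i|\le\tau\|u_{k-1}\|_\infty,\\ \gamma[\rho_k]_i&\text{otherwise.}\end{cases} \tag{5.8}$$

A multiplier $y_*\in\mathcal M$ is *noncritical* if there is a constant $C$ such that

$$\|x-x_*\|+\operatorname{dist}(y,\mathcal M)\le C(\|\delta\|+\|U\|) \tag{5.9}$$

for all $(x,y,\delta,U)$ near $(x_*,y_*,0,0)$ that satisfy $\nabla f(x)+\nabla G(x)y=\delta$ and $y\in N_{K\times K'}(G(x)-U)$. This is equivalent to the usual definition, and it follows from second-order sufficiency at $y_*$ [14, Section 1.3].

**Theorem 5.8.** *Let Assumptions 3–5 hold for Variant B or for the rule (5.8). Suppose that every limit point of $\{y_k\}$ is noncritical and that $\bar\lambda_{k+1}=\lambda_k$ for large $k$. Then $\rho_k$ is eventually constant.*

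*Proof.* We first check that $u_k\to0$ under (5.8) as well. Let $I$ be the set of indices whose parameters are unbounded. For $i\in I$, feasibility of $x_*$ gives $[u_k]_i\to0$. For large $k$,

$$|[u_k]_i|\le\tau\|u_{k-1}\|_\infty\qquad(i\notin I). \tag{5.10}$$

The bounded sequence $\{u_k\}$ thus satisfies $\limsup\|u_k\|_\infty\le\tau\limsup\|u_k\|_\infty$, and so it tends to zero.

The limit points of $\{y_k\}$ form a compact set, so (5.9) holds along the run, for large $k$, with a single constant. If $\hat y_k$ is the projection of $y_k$ on $\mathcal M$ and $s_*=G(x_*)$, then

$$\|d_k\|+\|y_k-\hat y_k\|+\|s_k-s_*\|=O(\|u_k\|).$$

We have $U_k=Jd_k+s_*-s_k+O(\|u_k\|^2)$ and $J^T(\hat y_k-\hat y_{k-1})=0$. Normality gives

$$\langle\hat y_{k-1},s_k-s_*\rangle\le0,\qquad\langle y_k,s_*-s_k\rangle\le0.$$

Consequently

$$\langle\hat y_k-\hat y_{k-1},U_k\rangle\le\langle\hat y_k-y_k,s_*-s_k\rangle+O(\|u_k\|^2)=O(\|u_k\|^2).$$

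Replacing $\hat y_k$ and $\hat y_{k-1}$ by $y_k$ and $y_{k-1}$ changes the left side by $O(\|u_k\|^2+\|u_k\|\|u_{k-1}\|)$. The lower-level part is $O(\|u_k\|^2)$. Hence, for a constant $C>0$ and large $k$,

$$\|u_k\|^2_{\rho_k}=\langle\lambda_k-\lambda_{k-1},u_k\rangle\le C(\|u_k\|^2+\|u_{k-1}\|^2). \tag{5.11}$$

In Variant B, (5.11) shows that $(2C/\tau^2)\mathbf 1$ covers all but finitely many failed tests, and Lemma 5.1 applies.

Under (5.8), the inequalities (5.10) and (5.11) give

$$\sum_{i\in I}([\rho_k]_i-C)[u_k]_i^2\le2mC\|u_{k-1}\|_\infty^2.$$

For large $k$, every $i\in I$ therefore passes its test in (5.8). By the definition of $I$, this is possible only if $I$ is empty. □

## 6. Limits of the theory

In Examples 1 and 2 we take $c(x)=x$, $K=\{0\}$, $0\in Y$ and $\kappa(\rho)=\sum_i\rho_i$. The subproblems are solved exactly. In both examples $\kappa_*\le1$, so Variant A with small $\Gamma_0$, $\omega$ and $\theta$ keeps $\kappa(\rho_k)\le1+\varepsilon$.

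**Example 1:** *One parameter can lose a factor $m$.*

Suppose that every $\rho_k$ is a multiple of a prescribed vector $w>0$. Let $i$ minimize $w_i$, and take $\Omega=\{0,e_i,-e_i\}$ and $f(x)=-\frac12\|x\|^2$. The pair $(0,e_i)$ is exact. The origin solves a subproblem only if $[\rho_k]_i\ge1$, and then $\kappa(\rho_k)\ge m$.

**Example 2:** *Nondecreasing parameters can lose a factor $\frac14\log_2m$.*

Let $m=2^\ell$. Consider a deterministic method that has $\bar\lambda_k\in Y$ and nondecreasing $\rho_k$, and that learns about the problem only through the pairs $(x_k,f(x_k))$. Let $Z$ bound $\|\lambda\|_1$ on $Y$, and put

$$\epsilon_0=1,\qquad\epsilon_{j+1}=\frac{\epsilon_j^2}{4(Z+1)}.$$

We construct sets $S_0\supset S_1\supset\dots\supset S_\ell$ with $S_0=\{1,\dots,m\}$ and $|S_j|=2^{\ell-j}$. The set $\Omega$ consists of the origin, where $f=0$, and the points $\pm\epsilon_j\mathbf 1_{S_j}$, where $f=-\epsilon_j^2/2$. The pair $(0,\mathbf 1_{S_\ell})$ is exact.

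The sets are chosen during the run, starting with $j=0$. Write $\rho(S)=\sum_{i\in S}\rho_i$. When the method presents $(\bar\lambda_k,\rho_k)$, repeat the following while $j<\ell$ and $\rho_k(S_j)\ge1/2$: split $S_j$ into two halves, let $S_{j+1}$ be the lighter one, and increase $j$. Then return a minimizer among the origin and the points defined so far.

If $j<\ell$, one of the points $\pm\epsilon_j\mathbf 1_{S_j}$ has Augmented Lagrangian value at most $-\epsilon_j^2/4$. Every point not yet defined has value greater than

$$-(Z+1)\epsilon_{j+1}=-\epsilon_j^2/4.$$

So the answer is nonzero, and it is a global minimizer for every completion of the chain.

If $j$ never reaches $\ell$, complete the chain arbitrarily. The residuals then stay away from zero. Otherwise the $\ell$ disjoint sets $S_j\setminus S_{j+1}$ each acquire weight at least $1/4$ and retain it. Hence $\kappa(\rho_k)\ge\ell/4$ eventually.

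**Example 3:** *MFCQ does not bound the parameter under the usual test.*

The algorithm of [1] uses $\theta=1$ and a scalar $\rho_k$, which it multiplies by $\gamma>1$ whenever $\|u_k\|_\infty>\tau\|u_{k-1}\|_\infty$. Given $\tau<1$, choose $\varphi\in(0,\pi/4)$ with $\cos2\varphi>\tau$. For $x\in\mathbb R^2$ define

$$p(x)=\begin{pmatrix}(x_1^2+x_2^2)\sin\varphi\\(x_1^2-x_2^2)\cos\varphi\\2x_1x_2\cos\varphi\end{pmatrix},\qquad E=\frac12\begin{pmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.$$

The columns of $E$ are orthonormal and orthogonal to $\mathbf 1$, and $\|p(x)\|=\|x\|^2$. Consider

$$\text{Minimize } z\ \text{ subject to }\ Ep(x)-z\mathbf 1\le0.$$

The unique solution is the origin, and MFCQ holds there. The multipliers are the nonnegative vectors $\frac14\mathbf 1+Ew$. For $w=(\frac14,0,0)$, both strict complementarity and second-order sufficiency hold.

Take $Y=[0,1]^4$ and solve the subproblems globally. Let $\bar\lambda=\frac14\mathbf 1+Ew$ with $\|w\|<1/12$. Writing $u=Ep(x)-z\mathbf 1+s$ with $s\ge0$, the subproblem is to minimize

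$$\tfrac14\langle\mathbf 1,s\rangle+\langle Ew,u\rangle+\tfrac\rho2\|u\|^2.$$

This function of $(x,z,s)$ is coercive and has a nonpositive minimum. At a minimizer, therefore, $\rho\|u\|\le2\|w\|$. It follows that $\bar\lambda+\rho u>0$, and so $s=0$ by (2.2). The subproblem reduces to minimizing

$$\langle w,p(x)\rangle+\tfrac\rho2(\|p(x)\|^2+4z^2).$$

Put $w^\pm=(-\cos\varphi,\pm\sin\varphi,0)$. For $w=tw^\pm$ with $t>0$, the minimizers satisfy

$$z=0,\qquad\rho\,p(x)=t\sin2\varphi\,(\sin\varphi,\mp\cos\varphi,0).$$

The next multiplier corresponds to $w+\rho\,p(x)=t\cos2\varphi\,w^\mp$, whatever the value of $\rho$.

Starting from $tw^+$ with $0<t<1/12$, the iterates converge to the solution and the safeguards are never active. However,

$$\frac{\|u_k\|_\infty}{\|u_{k-1}\|_\infty}=\frac{\rho_{k-1}}{\rho_k}\cos2\varphi.$$

The test fails whenever $\rho_k=\rho_{k-1}$, so $\rho_k\to\infty$. The multipliers follow the relaxation method of [16] inside a narrow wedge, and no penalty parameter can accelerate them.

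The conjecture of [1] is thus false when second-order sufficiency is assumed at some multiplier. Theorem 5.7 applies to this problem. Theorem 5.8 does not apply to this run, since the limit $\frac14\mathbf 1$ is a critical multiplier.

**Example 4:** *Positivity on the tangent subspace is not enough.*

Theorem 5.5 of [1], in the version cited below, requires positivity of the Hessian only on the subspace orthogonal to all active gradients. It also allows active lower-level constraints with zero multipliers. In that generality the statement fails. Consider

$$\text{Minimize }\ \tfrac14x_1^4-x_1x_2\ \text{ subject to }\ x_2=0,\quad x\in[0,1]\times[-1,1].$$

The origin is the unique solution, so globally solved subproblems produce a sequence that converges to it. The active gradients are linearly independent and the subspace is $\{0\}$. With $0$ in the interior of $Y$, all the assumptions of that theorem hold.

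The points $(0,x_2)$ force $\lambda_*=0$ in (5.2). The points $(t,t^3)$ then require $-\frac34t^4+\frac r2t^6\ge0$ for small $t>0$, which is impossible. No exact pair exists. Bounded parameters would give $u_k\to0$ and contradict Proposition 5.3, so the parameters are unbounded.

## 7. Final remarks

Under the assumptions of Theorem 5.4, keeping the penalty parameters nearly minimal requires no more of the problem than keeping them bounded. Both are possible exactly when an exact pair exists. Examples 1 and 2 show that the method must be able to treat the constraints separately and to undo earlier increases.

The results have definite limits. Near-minimality is proved for global subproblem solution, and for convex or convexifiable problems. For local solvers on general nonconvex problems we prove only boundedness. The function $\kappa$ controls the largest curvature added by the penalty, to first order in $c$, and not the whole condition number. Variant A may wait a long time before a test fails if $Y$ is very large. No numerical experiments were performed.

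We leave the following questions open.

1. Can (5.4) be obtained with the undamped multiplier step?
2. Is there a comparable bound for local solvers on general nonconvex problems?
3. Can the total work of the subproblem solver be made nearly minimal, without the factor $m$ in the number of adjustments?
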